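# A Sharp Convergence Criterion for Distributed Learning with Graph-Attention-Based Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the algorithm GATTA of Tian, Zhang, Yang, Jin and Dai, each agent forms its personalized head by attending to the heads of its neighbors. The local objectives therefore change in every round, whereas the existing convergence theorem treats them as fixed. We analyze the coupled iteration and show that the sign of one number, the attention margin, governs its convergence. For smooth contractive attention with positive margin, we prove the optimal order $\mathcal O(1/\sqrt{TK})$ for non-convex losses after $K$ rounds of $T$ local steps. For negative margin, no such guarantee holds even for convex noiseless losses, and on a star the loss of every agent can tend to infinity. For soft attention we obtain the exact critical fusion parameter of every graph, and we show that scaling learning rates by degree removes this threshold. The analysis also covers the link pruning of the communication-efficient variant CE-GATTA.

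## I. Introduction

Agents with different data distributions often do better by sharing a representation and keeping individual prediction heads [2]. GATTA [1] also lets the heads cooperate. Each head is a mixture, with weights $\mu$ and $1-\mu$, of a local vector and a graph-attention aggregate [11] of the neighboring heads. Theorem 1 and Corollary 1 of [1] state an $\mathcal O(1/\sqrt K)$ stationarity bound for this method. The analysis of CE-GATTA, which drops links of small attention weight, is left open there.

The theory of partial personalization has been developed mainly for heads that are never exchanged. With a server, Pillutla *et al.* [3] proved non-convex guarantees. Chen *et al.* [4] sharpened the leading term to $\sqrt{(\chi_u^2/N+\chi_h^2)/(TK)}$, where $\chi_u^2$ and $\chi_h^2$ are the gradient variances of the shared and personal parts. Decentralized versions appear in [7]–[9], and the underlying decentralized SGD is analyzed in [5], [6], [10]. All of these works study one fixed objective.

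The proof in [1] does the same: it sums differences of a fixed function of each agent's trainable parameters. In GATTA, however, that function also depends on the heads received in the previous round. These heads move, so the differences do not telescope. We are not aware of a convergence theorem that accounts for this feedback, and we show that it can reverse the conclusion.

The closest ideas come from other areas. GATTA differentiates one step of a fixed-point iteration while holding its input constant, as Jacobian-free backpropagation does. Fung *et al.* [12] give a sufficient condition for that direction to be a descent direction, assuming Euclidean contraction and good conditioning. Gelphman *et al.* [13] give stochastic guarantees in optimal control. Attention need not be a Euclidean contraction, and the resulting instability resembles that of temporal-difference learning under mismatched state weights [14], [15]. Our degree scaling is the analogue of the stationary weighting in [15]. We also use smoothness of a fixed-point map to control noise, as in bilevel optimization [16].

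This paper makes four contributions.

- We bound the stationarity error of the coupled iteration whenever the margin is positive (Theorem 1). The result contains the fixed-objective setting of [1], with a stronger stationarity measure and no heterogeneity term of first order in the learning rate.
- We prove a converse for negative margin and show that the factor $1/m$ in the optimization term, where $m$ is the margin, is necessary (Theorem 2). We also give an instance on which the bound of [1] fails for GATTA itself (Corollary 2).
- We turn the criterion into explicit ranges of $\mu$ (Theorem 3). For soft attention the threshold is exact on every graph, and degree scaling lowers it to zero.
- We prove the same order of convergence for clipped CE-GATTA under any pruning rule.

Section II fixes the model and Section III describes the algorithms. Section IV states the results, and Section V concludes. All proofs are in the Appendix.

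## II. Preliminary

### A. System Model

The $N$ agents are the nodes of a connected undirected graph with edge set $\mathcal E$. Agent $i$ has neighbor set $\mathcal N_i\not\ni i$, degree $d_i$, and loss $\ell_i(u,h_i)$, where $u$ is shared and $h_i$ is its head. With $h=(h_1,\dots,h_N)$, put

$$F(u,h)=\frac1N\sum_i\ell_i(u,h_i),\qquad g(u,h)=\big(\nabla_{h_i}\ell_i(u,h_i)\big)_{i=1}^N .$$

### B. Notation

The Euclidean and spectral norms are written $\|\cdot\|$. For vectors with one block per agent,

$$\langle x,y\rangle=\frac1N\sum_i x_i^\top y_i,\qquad |x|^2=\langle x,x\rangle,\qquad \|x\|_\infty=\max_i\|x_i\|,\qquad \bar x=\frac1N\sum_i x_i .$$

For matrices, $\|\cdot\|_\infty$ is the induced norm. For pairs, $\|(z,h)\|_\infty=\max\{\|z\|_\infty,\|h\|_\infty\}$. We write $s_+=\max\{s,0\}$.

Let $P_{ij}=1/d_i$ for $j\in\mathcal N_i$ and $P_{ij}=0$ otherwise, and define

$$\omega=\lambda_{\max}\big((P+P^\top)/2\big).$$

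Then $1\le\omega\le\sqrt{d_{\max}}$. Regular graphs have $\omega=1$, and the star with $n$ leaves has $\omega=(n+1)/(2\sqrt n)$.

## III. Distributed Learning with Coupled Heads

### A. The Coupled Iteration

Agent $i$ trains a copy $u_i$ of the shared part and a personal vector $z_i$. In round $k$, its head is $\Psi_i^k(z_i,h^k)$, where $h^k$ collects the most recently transmitted heads. We call $\Psi^k$ the *head map* and write

$$C=\partial_z\Psi^k,\qquad J=\partial_h\Psi^k .$$

The matrix $C$ is block diagonal.

Round $k\in\{0,\dots,K-1\}$ consists of the steps $t=kT,\dots,(k+1)T-1$. At step $t$, set $y_t=\Psi^k(z_t,h^k)$ and $C_t=C(z_t,h^k)$. Agent $i$ draws an estimate $(\hat\phi_{i,t},\hat g_{i,t})$ of $(\phi_{i,t},g_{i,t})=\nabla\ell_i(u_{i,t},y_{i,t})$. The updates are

$$u_{t+1}=W_t(u_t-\eta\hat\phi_t),\qquad z_{t+1}=z_t-\eta C_t^\top\hat g_t,\qquad h^{k+1}=\Psi^k(z_{(k+1)T},h^k).\tag{1}$$

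Here $W_t$ is the mixing matrix $W$ at the last step of a round and the identity otherwise. The initial point is deterministic, and all copies $u_{i,0}$ equal $u^0$. We write $\bar u^k=\bar u_{kT}$.

### B. The Graph-Attention Head Map

Let $0<\mu<1$, $\theta=1-\mu$ and $z_i=(w_i,\beta_i)$. Let $\sigma$ be the coordinatewise ELU, equal to $s$ for $s\ge0$ and to $e^s-1$ otherwise. Define

$$\Psi_i=\mu w_i+\theta\,\sigma\Big(\sum_{j\in\mathcal N_i}\alpha_{ij}\tilde h_j\Big),\qquad \alpha_{ij}=\frac{e^{s_{ij}}}{\sum_{l\in\mathcal N_i}e^{s_{il}}},\qquad s_{ij}=\sigma\big(\zeta\,\tilde\beta_i^\top(\tilde h_i,\tilde h_j)\big),\tag{2}$$

where $\zeta>0$ is an inverse temperature. The *original* GATTA has $\zeta=1$, $\tilde h_j=h_j$ and $\tilde\beta_i=\beta_i$.

Attention is generally not Lipschitz on unbounded inputs [17]. In *clipped* GATTA we take $\tilde h_j=\pi_R(h_j)$ and $\tilde\beta_i=\pi_b(\beta_i)$, where

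$$\pi_R(x)=\begin{cases}x,&\|x\|\le R/2,\\[2pt] \Big(R-\dfrac{R^2}{4\|x\|}\Big)\dfrac{x}{\|x\|},&\|x\|>R/2.\end{cases}$$

This map is 1-Lipschitz, is bounded by $R$, and has a Lipschitz derivative. Only the inputs of the attention layer are clipped. Theorem 3 shows that some such restriction is unavoidable.

### C. Two Variants

In *CE-GATTA*, agents may permanently discard neighbors between rounds, each keeping at least one. Both sums in (2) then run over the retained neighbors, and $W$ is unchanged. We allow any pruning rule based on the past.

In *degree-scaled GATTA*, agent $i$ updates $z_i$ with learning rate $\eta\tau_i$, where $\tau_i=d_{\min}/d_i$. This is (1) in the variables $z_i/\sqrt{\tau_i}$, and it uses the same messages as GATTA.

## IV. Theoretical Results

Let $\mathbb E_t$ denote expectation given the history before step $t$.

**Assumption 1** (Spectral Gap). $W$ is symmetric and doubly stochastic, and $p=1-\|W-\mathbf 1\mathbf 1^\top/N\|>0$.

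**Assumption 2** (Smoothness). Every $\nabla\ell_i$ is $L$-Lipschitz, and $F_*=\inf F>-\infty$.

**Assumption 3** (Gradient Estimators). Given the past, the agents' estimates are independent and unbiased. Their shared and head parts have variances at most $\chi_u^2$ and $\chi_h^2$.

**Assumption 4** (Heterogeneity). For all $(u,h)$, $\ \frac1N\sum_i\|\nabla_u\ell_i(u,h_i)-\nabla_uF(u,h)\|^2\le\kappa^2$.

**Assumption 5** (Bounded Head Gradients). $\|g(u,h)\|_\infty\le G$ for all $(u,h)$, and $\mathbb E_t\|\hat g_t\|_\infty^2\le G^2$.

**Assumption 6** (Regular Head Maps). Each $\Psi^k$ is determined before round $k$ and is continuously differentiable. There are constants $B\ge1$, $q<1$, $\Lambda$ and $V$ such that, almost surely, $\|C\|\le B$ and $\|J\|_\infty\le q$ everywhere, the derivative of $\Psi^k$ is $\Lambda$-Lipschitz in $\|\cdot\|_\infty$, and

$$\|h^0-\Psi^0(z_0,h^0)\|_\infty+\sum_{k\ge1}\sup_{z,h}\|\Psi^k(z,h)-\Psi^{k-1}(z,h)\|_\infty\le(1-q)V .$$

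Assumptions 1–5 correspond to those of [1], with the variance and heterogeneity bounds in the squared form used in its proofs. Assumption 5 holds if the sample head gradients are bounded by $G$. If only the true head gradients are bounded, by $G_0$, it holds with $G^2=2G_0^2+2N\chi_h^2$. Theorem 3 verifies Assumption 6 for the clipped maps.

Under Assumption 6, the equation $h=\Psi^k(z,h)$ has a unique solution $H^k(z)$. These are the *settled heads*, which the network would approach if training stopped and communication continued. Put $\Gamma=B/(1-q)$.

**Definition** (Attention Margin). At a point with $h=\Psi(z,h)$ and $\|J\|_\infty<1$, let

$$M=(I-J)^{-1}CC^\top .$$

The *margin at this point* is $\lambda_{\min}((M+M^\top)/2)$. The *margin of $\Psi$* is the infimum over all such points.

To first order, one step of (1) moves the settled heads by $-\eta M\hat g_t$. The margin depends only on the head map, and not on the losses or the data.

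For Lemmas 1–4 and Theorem 1, suppose that Assumptions 1–6 hold and that every $\Psi^k$ has margin at least $m\in(0,1]$. Fix a constant $\nu\ge B\max\{B,\sup_{k,z}\|DH^k(z)\|\}$, which is possible by Lemma 1. Put

$$\lambda=\frac{\nu^2}{m},\qquad \chi^2=\frac{\chi_u^2}{N}+\nu^2\chi_h^2,\qquad L_a^2=q^2L^2+\Gamma^2\Lambda^2G^2,$$

$$U=\eta^2\Big(\frac{T\chi_u^2}{p}+\frac{T^2\kappa^2}{p^2}\Big),\qquad Z=\eta^2T^2\Gamma^6G^2+\frac{\Gamma^2V^2}{K},$$

and suppose that

$$\eta LT\le\min\{p/4,\ 1/(2\lambda)\}.\tag{3}$$

For $t$ in round $k$, define

$$x_t=H^k(z_t),\qquad x_t^+=H^k(z_{t+1}),\qquad e_t=\|h^k-x_t\|_\infty,$$

$$X_t=\frac1N\sum_i\|u_{i,t}-\bar u_t\|^2,\qquad Y_t=\|\bar\phi_t\|^2+m|g_t|^2 .$$

We abbreviate $\frac1{KT}\sum_{t<KT}\mathbb E[\,\cdot\,]$ by $\operatorname{avg}[\,\cdot\,]$.

**Lemma 1.** Each $H=H^k$ is $\Gamma$-Lipschitz in $\|\cdot\|_\infty$. Its derivative is $DH(z)=(I-J)^{-1}C$, evaluated at $(z,H(z))$, and

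$$\|H(z+v)-H(z)-DH(z)v\|_\infty\le\frac{\Lambda\Gamma^2}{2(1-q)}\|v\|_\infty^2 .$$

**Lemma 2.** $\operatorname{avg}[e_t^2]\le2Z$.

**Lemma 3.** $\operatorname{avg}[X_t]\le6U$.

**Lemma 4.** With $r_t=\Gamma\Lambda G\,(e_t+\eta\Gamma^3G/2)$,

$$\mathbb E_tF(\bar u_{t+1},x_t^+)\le F(\bar u_t,x_t)-\frac\eta4Y_t+\frac{\eta^2L\chi^2}{2}+\frac{3\eta\lambda}{2}\big(L^2X_t+q^2L^2e_t^2+r_t^2\big).$$

Appendix A proves these lemmas. We measure stationarity at the heads that are actually transmitted:

$$S^k=\|\nabla_uF(\bar u^k,h^k)\|^2+\frac mN\sum_i\|\nabla_{h_i}\ell_i(\bar u^k,h_i^k)\|^2 .$$

The measure in [1] averages the personal gradients before taking the norm, so different agents can cancel. It is at most $(B^2/m)S^k$.

**Theorem 1.** Let Assumptions 1–6 hold, let every head map have margin at least $m\in(0,1]$, and let $\eta$ satisfy (3). Then

$$\frac1K\sum_{k=1}^K\mathbb E S^k\le\frac{12\Delta}{\eta TK}+7\eta L\chi^2+120\lambda L^2U+90\lambda L_a^2Z,\tag{4}$$

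where $\Delta=F(u^0,h^0)-F_*+GV$.

The proof is in Appendix B. Substituting a learning rate into (4) gives the following rates.

**Corollary 1.** If $\chi,\Delta>0$, take $\eta=\sqrt{\Delta/(L\chi^2TK)}$. Once $K$ is large enough for (3),

$$\frac1K\sum_{k=1}^K\mathbb ES^k\le19\sqrt{\frac{L\Delta\,(\chi_u^2/N+\nu^2\chi_h^2)}{TK}}+\mathcal O\Big(\frac1K\Big),$$

with all parameters other than $K$ fixed. If $\chi=0$, then $\eta\propto K^{-1/3}$ gives $\mathcal O(K^{-2/3})$.

**Remark 1.** The fixed-objective model analyzed in [1] is the case $\Psi(z,h)=z$, $h^0=z_0$. Here $m=\nu=1$ and $q=\Lambda=V=0$. The last term of (4) vanishes, and the proof does not use Assumption 5. The term of order $\eta LT\kappa^2/N$ in [1] is removed, and the leading rate agrees with the server-based rate of [4]. What is new beyond [4] and [6]–[9] is that a rate of this form survives feedback between heads. The order $(TK)^{-1/2}$ is optimal already for one agent: in high dimension, reaching expected gradient norm $\varepsilon$ requires $\Omega(L\Delta\chi^2\varepsilon^{-4})$ stochastic gradients [18].

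The next theorem shows that the margin condition cannot be dropped. It applies to clipped and unclipped maps.

**Theorem 2.** Let $\Psi$ be a fixed continuously differentiable head map. Suppose that $h_*=\Psi(z_*,h_*)$, that $\|J\|_\infty<1$ at this point, and that the margin there is $m_0$. Fix $L,\epsilon>0$ and $W$ as in Assumption 1. Then there is a constant $A$ with the following property.

For all $K$, $T$, all $\eta\le1/(LT)$, and all sufficiently small $r>0$, there are convex losses satisfying Assumptions 2–5 with exact gradients, $\kappa,G\le Ar$, and

$$F(0,h_*)-F_*\le r^2\big(A+(m_0+\epsilon^2)_+\,\eta TK\big),$$

on which iteration (1), started from $(0,z_*,h_*)$, satisfies

$$\|\nabla_uF(\bar u^k,h^k)\|=\epsilon r,\qquad |g(\bar u^k,h^k)|=r\qquad(0\le k\le K).$$

**Remark 2.** If $m_0<0$, take $\epsilon^2=-m_0$. Then $\Delta$, $\kappa^2$ and $G^2$ are $\mathcal O(r^2)$ uniformly in $K$, but the gradients never decrease. This excludes every bound of the form $\delta_K(L\Delta+\kappa^2+G^2)+o(r^2)$ with $\delta_K\to0$. Both (4) and the bound of [1] take this form when $\eta\propto K^{-1/2}$.

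If $m_0>0$, take $\epsilon^2=m_0$. Then $|g|^2\ge\Delta/(A+2m_0\eta TK)$. For large $\eta TK$, this matches up to an absolute factor the term $12\Delta/(m\eta TK)$ that (4) gives for $|g|^2$ when $m=m_0$.

The instance in Theorem 2 may depend on $K$. On a star, one instance works for all time.

**Corollary 2.** Consider the star with $n$ leaves, and let $1-\mu>2\sqrt n/(n+1)$. For every $L$ and admissible $W$, there are convex losses satisfying Assumptions 2–5 with exact gradients, and an initial point, such that the following holds for all $T$ and all $\eta\le1/(LT)$. Under the original GATTA, $\|\nabla_uF(\bar u^k,h^k)\|$ is a positive constant, and $\ell_i(\bar u^k,h_i^k)\to\infty$ for every agent $i$.

In this example, each round's objective is convex, $L$-smooth and Lipschitz in $(u,w_i,\beta_i)$. The neighbors of any one agent have equal heads, so the condition on $\mu$ in [1, Theorem 2] imposes no restriction. Thus [1, Theorem 1] does not extend from fixed objectives to the coupled algorithm. For the values $\mu=0.7$ and $\mu=0.9$ used in [1], the corollary applies with $43$ and $400$ leaves, respectively. Appendix C proves Theorem 2 and Corollary 2.

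It remains to determine the sign of the margin for graph attention. Let $a=\zeta bR$ and define

$$\vartheta=\theta\,\big(a+(1+2a)\Omega\big)\sqrt{1+2\theta^2\zeta^2R^4/\mu^2},$$

where $\Omega$ and a further constant $\tau$ depend on the method as follows.

| Clipped method | $\Omega$ | $\tau$ |
|---|---|---|
| GATTA | $\min\{e^{2a}\omega,\sqrt{d_{\max}}\}$ | $1$ |
| CE-GATTA | $\sqrt{d_{\max}}$ | $1$ |
| Degree-scaled GATTA | $e^{2a}$ | $d_{\min}/d_{\max}$ |

**Theorem 3.**

(i) If $\vartheta<1$, then Assumption 6 and the margin hypothesis of Theorem 1 hold with

$$q=\theta(1+2a),\qquad B^2=1+2\theta^2\zeta^2R^4,\qquad m=\frac{\tau\mu^2(1-\vartheta)}9,\qquad \nu=\frac{B^2}{1-\vartheta},$$

and with $\Lambda$ depending only on $\zeta,b,R$. Without pruning, one may take $(1-q)V=\|h^0-\Psi^0(z_0,h^0)\|_\infty$. For CE-GATTA it suffices to add $4\theta R|\mathcal E|$ to the right side.

(ii) GATTA, clipped or not, has a point of negative margin if $\theta\omega>1$.

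(iii) If $N\ge3$, clipped GATTA has a point of negative margin whenever $\zeta\theta^2R^2\ge16\mu d_{\max}^2$. The original GATTA has such a point for every $\mu\in(0,1)$.

The proof is in Appendix D.

**Remark 3** (Exact Threshold). Fix any radii $b,R$. For GATTA, $\vartheta\to\theta\omega$ as $\zeta\to0$. The critical fusion parameter for soft attention is therefore

$$\mu_c=1-1/\omega .$$

If $\mu>\mu_c$, Corollary 1 holds for all sufficiently small $\zeta$. If $\mu<\mu_c$, Theorem 2 excludes such a guarantee for every $\zeta$.

With degree scaling, $\vartheta$ does not depend on the graph and tends to $\theta<1$. Hence, for every $\mu\in(0,1)$, one sufficiently small $\zeta$ gives convergence on all graphs.

**Remark 4** (No Clipping). The clipped and unclipped iterations agree as long as all $\|h_j^k\|\le R/2$ and all $\|\beta_{i,t}\|\le b/2$. If $\vartheta<1$, then (4) therefore holds for the unclipped method with $S^k$ multiplied by the indicator that these bounds hold through the first $k$ rounds. By part (iii) and Theorem 2, an unrestricted version is false on every connected graph with at least three nodes.

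## V. Conclusion

Feedback between personalized heads acts through the nonsymmetric matrix $(I-J)^{-1}CC^\top$. For regular head maps, a positive margin gives the optimal stochastic order of convergence, and a negative margin rules out a uniform guarantee of that form. This yields convergence theorems for clipped GATTA and CE-GATTA, an exact threshold for soft attention, and a learning-rate rule that removes the threshold. The case of margin exactly zero remains open. For sharply concentrated attention, the explicit condition $\vartheta<1$ is sufficient but may be conservative.

## Appendix

### A. Proof of the Lemmas

All iterates are square integrable, by induction from Assumptions 2, 3, 5 and 6.

*Proof of Lemma 1.* Let $d=H(z+v)-H(z)$. The fixed-point equation gives $\|d\|_\infty\le B\|v\|_\infty+q\|d\|_\infty$, so $\|d\|_\infty\le\Gamma\|v\|_\infty$. Since $\Gamma\ge1$, Taylor's formula for $\Psi$ gives

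$$\|d-Cv-Jd\|_\infty\le\tfrac12\Lambda\Gamma^2\|v\|_\infty^2 .$$

Multiply by $(I-J)^{-1}$, whose $\|\cdot\|_\infty$ norm is at most $1/(1-q)$. ∎

*Proof of Lemma 2.* Put $\iota_0=\|h^0-H^0(z_0)\|_\infty$ and $\iota_k=\|H^k(z_{kT})-H^{k-1}(z_{kT})\|_\infty$ for $k\ge1$. Contraction gives $\|h-H^k(z)\|_\infty\le\|h-\Psi^k(z,h)\|_\infty/(1-q)$ for every $h$. Applying this to $h^0$ and to $H^{k-1}(z_{kT})$ yields

$$\sum_k\iota_k\le V.\tag{5}$$

Let $E_k=\max_{kT\le t\le(k+1)T}\|h^k-H^k(z_t)\|_\infty$ and $E_{-1}=0$. By Lemma 1, $H^k(z_t)$ moves during round $k$ by at most

$$\delta_k=\eta\Gamma B\sum_{t=kT}^{(k+1)T-1}\|\hat g_t\|_\infty,\qquad\text{and}\qquad\mathbb E\delta_k^2\le\eta^2T^2\Gamma^2B^2G^2 .$$

For $k\ge1$, update (1) and contraction give $\|h^k-H^{k-1}(z_{kT})\|_\infty\le qE_{k-1}$. Hence $E_k\le qE_{k-1}+\iota_k+\delta_k$ for all $k\ge0$. The triangle inequality in $\ell_2$ and (5) imply

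$$\sum_{k<K}E_k^2\le\frac2{(1-q)^2}\Big(V^2+\sum_{k<K}\delta_k^2\Big).$$

Since $e_t\le E_k$ in round $k$, we get $\operatorname{avg}[e_t^2]\le2\Gamma^2V^2/K+2\eta^2T^2\Gamma^4G^2\le2Z$. ∎

*Proof of Lemma 3.* This is a standard consensus estimate; compare [5], [6]. Let $\Pi=\mathbf 1\mathbf 1^\top/N$, $n(s,t)=\lfloor t/T\rfloor-\lfloor s/T\rfloor$ and $\rho_{s,t}=(1-p)^{n(s,t)}$, with $0^0=1$. Unrolling (1) gives

$$(I-\Pi)u_t=-\eta\sum_{s<t}\big(W^{n(s,t)}-\Pi\big)(I-\Pi)\hat\phi_s .\tag{6}$$

Here $\|W^{n(s,t)}-\Pi\|\le\rho_{s,t}$. Both $\sum_{s<t}\rho_{s,t}$ and $\sum_{t>s}\rho_{s,t}$ are at most $T/p$.

Assumption 4 at $(\bar u_s,y_s)$ and smoothness give $|(I-\Pi)\phi_s|\le\kappa+L\sqrt{X_s}$. Split $\hat\phi_s$ into $\phi_s$ and a martingale difference. Orthogonality for the noise and Cauchy–Schwarz for the rest give

$$\mathbb EX_t\le\frac{2\eta^2T\chi_u^2}{p}+\frac{4\eta^2T}{p}\sum_{s<t}\rho_{s,t}\big(\kappa^2+L^2\mathbb EX_s\big).$$

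Averaging over $t$ and using (3) yields $\operatorname{avg}[X_t]\le4U+\frac14\operatorname{avg}[X_t]$, which implies the claim. ∎

*Proof of Lemma 4.* Let $M$ be evaluated at $(z_t,x_t)$. Then $M=DH^k(z_t)\,C(z_t,x_t)^\top$, so $\|M\|\le\nu$. Each block of $C_t-C(z_t,x_t)$ has norm at most $\Lambda e_t$. Lemma 1 with $v=-\eta C_t^\top\hat g_t$ therefore gives

$$\|x_t^+-x_t+\eta M\hat g_t\|_\infty\le\eta\Gamma\Lambda e_t\|\hat g_t\|_\infty+\tfrac12\eta^2\Lambda\Gamma^4\|\hat g_t\|_\infty^2 .$$

By Assumption 5,

$$\mathbb E_t[x_t^+-x_t]=\eta(-Mg_t+\xi),\qquad|\xi|\le r_t.\tag{7}$$

The mean value inequality gives $|x_t^+-x_t|\le\eta\nu|\hat g_t|$. Mixing preserves averages, so $\bar u_{t+1}-\bar u_t=-\frac\eta N\sum_i\hat\phi_{i,t}$. Assumption 3 then gives

$$\mathbb E_t\big[\|\bar u_{t+1}-\bar u_t\|^2+|x_t^+-x_t|^2\big]\le\eta^2(\lambda Y_t+\chi^2).\tag{8}$$

Write $\nabla_uF(\bar u_t,x_t)=\bar\phi_t+d_u$ and $g(\bar u_t,x_t)=g_t+d_h$. Since $y_t-x_t=\Psi^k(z_t,h^k)-\Psi^k(z_t,x_t)$, we have $|y_t-x_t|\le qe_t$. Hence

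$$\|d_u\|^2+|d_h|^2\le L^2(X_t+q^2e_t^2).\tag{9}$$

Young's inequality and the margin hypothesis give

$$-(\bar\phi_t+d_u)^\top\bar\phi_t\le-\tfrac12\|\bar\phi_t\|^2+\tfrac12\|d_u\|^2$$

and

$$\begin{aligned}\langle g_t+d_h,-Mg_t+\xi\rangle&\le-m|g_t|^2+(\nu|d_h|+r_t)|g_t|+|d_h|r_t\\&\le-\tfrac m2|g_t|^2+\tfrac32\lambda\big(|d_h|^2+r_t^2\big),\end{aligned}$$

where we used $\lambda\ge1/m\ge1$. Insert these bounds and (7)–(9) into the smoothness inequality

$$F(u+v,h+d)\le F(u,h)+\nabla_uF(u,h)^\top v+\langle g(u,h),d\rangle+\tfrac L2\big(\|v\|^2+|d|^2\big).$$

The coefficient of $Y_t$ is $-\eta/2+\eta^2L\lambda/2$, which is at most $-\eta/4$ by (3). ∎

### B. Proof of Theorem 1

Within a round, $x_{t+1}=x_t^+$. At a boundary $t+1=kT$, these points differ by $\iota_k$ in $\|\cdot\|_\infty$, which changes $F$ by at most $G\iota_k$. Likewise $F(u^0,x_0)\le F(u^0,h^0)+G\iota_0$. By (5), summing Lemma 4 therefore telescopes up to an error of $GV$.

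Lemma 2 gives $\operatorname{avg}[r_t^2]\le\Gamma^2\Lambda^2G^2(4Z+Z/2)$. Together with Lemmas 2 and 3, this yields

$$\operatorname{avg}[Y_t]\le\frac{4\Delta}{\eta TK}+2\eta L\chi^2+36\lambda L^2U+30\lambda L_a^2Z.\tag{10}$$

It remains to pass to the transmitted heads. Let $t$ lie in round $k$, and put $t'=(k+1)T$. Since $|h^{k+1}-y_t|\le B|z_{t'}-z_t|$ and $m\le1$, smoothness gives

$$S^{k+1}\le2Y_t+2L^2\big(X_t+\|\bar u_{t'}-\bar u_t\|^2+B^2|z_{t'}-z_t|^2\big).$$

Split the increments into conditional means and martingale differences. Since $B^4\le\nu^2=\lambda m$,

$$\mathbb E\big[\|\bar u_{t'}-\bar u_t\|^2+B^2|z_{t'}-z_t|^2\big]\le2\eta^2T\lambda\sum_{s=kT}^{t'-1}\mathbb EY_s+2\eta^2T\chi^2 .$$

Averaging over $t$ and using (3) and Lemma 3,

$$\begin{aligned}\frac1K\sum_{k=1}^K\mathbb ES^k&\le(2+4\eta^2L^2T^2\lambda)\operatorname{avg}[Y_t]+12L^2U+4\eta^2L^2T\chi^2\\&\le3\operatorname{avg}[Y_t]+12L^2U+\eta L\chi^2 .\end{aligned}$$

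Substituting (10) proves (4). ∎

### C. Proof of Theorem 2 and Corollary 2

*Proof of Theorem 2.* We use a scalar shared parameter to make all agents' losses change at the same rate. Throughout, $C$, $J$ and $M$ are evaluated at $(z_*,h_*)$.

**The losses.** Choose $\gamma$ with $|\gamma|=1$ and $\langle\gamma,M\gamma\rangle=m_0$. Put

$$\varrho=m_0+\epsilon^2,\qquad c_i=\frac{\varrho-\gamma_i^\top(M\gamma)_i}{\epsilon},$$

so that $\bar c=\epsilon$. Define

$$A_1=\frac{\|M\gamma\|_\infty}{L(1-\|J\|_\infty)},\qquad A_2=\frac{\|c\|^2}{Lp}+\|\gamma\|_\infty A_1,$$

$$s_0=A_2+1+\varrho_+\eta TK,\qquad s_1=\frac1L\max_i\big(c_i^2+\|\gamma_i\|^2\big).$$

Let $\psi(s)=\int_{-\infty}^s\min\{1,(1+x/s_1)_+\}\,dx$ and

$$\ell_i(u,h_i)=r^2\,\psi\Big(s_0+\frac{c_iu+\gamma_i^\top(h_i-h_{*,i})}{r}\Big).\tag{11}$$

These losses are convex, nonnegative and $L$-smooth. Since $0\le\psi'\le1$, Assumptions 4 and 5 hold with $\kappa=r\|c\|_\infty$ and $G=r\|\gamma\|_\infty$. Also $F(0,h_*)=r^2(s_0+s_1/2)$. These facts give the stated bounds with a constant $A$ independent of $K,T,\eta,r$.

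Wherever the argument of $\psi$ is nonnegative, $\nabla\ell_i=r(c_i,\gamma_i)$. We show that the iterates stay in this region.

**An auxiliary run.** Run (1) with the constant gradients $r(c_i,\gamma_i)$. Then $\bar u_t=-r\epsilon\eta t$. By (6) and $\eta T\le1/L$, each $u_{i,t}$ is within $r\|c\|/(Lp)$ of $\bar u_t$.

Keep $K,T,\eta$ fixed and let $r\to0$. Define $\xi^0=0$ and $\xi^{k+1}=J(\xi^k+\eta TM\gamma)$. Induction over the finitely many steps gives $z_t=z_*-r\eta t\,C^\top\gamma+o(r)$ and, for $kT\le t\le(k+1)T$,

$$\Psi(z_t,h^k)=h_*-r\eta t\,M\gamma+rJ\big(\xi^k+\eta(t-kT)M\gamma\big)+o(r).\tag{12}$$

Indeed, substitute $h^k=h_*-r\eta kT\,M\gamma+r\xi^k+o(r)$ into the first-order expansion of $\Psi$ and use $CC^\top=(I-J)M$. Taking $t=(k+1)T$ gives the same formula for $h^{k+1}$.

Summing a geometric series shows that $\xi^k$ and $J(\xi^k+\eta(t-kT)M\gamma)$ have $\|\cdot\|_\infty$ norm at most $A_1$.

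**Comparison with the actual run.** By construction, $\epsilon c_i+\gamma_i^\top(M\gamma)_i=\varrho$ for every $i$. The argument of $\psi$ at $(u_{i,t},y_{i,t})$ is therefore at least

$$s_0-\varrho\eta t-A_2-o(1).\tag{13}$$

The same bound holds at $(\bar u^k,h_i^k)$ with $t=kT$. For small $r$, (13) is positive for all $t\le KT$. By induction, the auxiliary run is then the actual run on (11), and its gradients have the stated norms. ∎

*Proof of Corollary 2.* Use scalar heads and list the center first. Let $\mathcal C$ be the set of nonnegative head vectors whose leaf entries are equal. For $h\in\mathcal C$, every agent averages identical nonnegative numbers. The original map (2) then equals $\mu w+\theta Ph$ for every $\beta$, and $\partial_\beta\Psi=0$. Thus GATTA follows this linear map as long as $h^k\in\mathcal C$.

The linear map has $M=\mu^2(I-\theta P)^{-1}$. For $v=(\sqrt n,1,\dots,1)$,

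$$v^\top(I-\theta P)v=2n-\theta\sqrt n\,(n+1)<0 .$$

Rescale $v$ by a positive factor so that $\gamma=-M^{-1}v$ has $|\gamma|=1$, and put $m_0=\langle\gamma,M\gamma\rangle<0$. The preceding construction used only this identity for $m_0$. Apply it with $r=1$, $\epsilon^2=-m_0/2$ and $w_*=h_*=A_1\mathbf 1$, which is a fixed point.

Now $\varrho<0$, so the losses do not depend on $K,T,\eta$. By linearity, (12) and (13) hold without remainders for all $t$. In particular,

$$h^k=A_1\mathbf 1+\eta kT\,v+\xi^k\ge0 .$$

The leaf entries are equal by symmetry, so $h^k\in\mathcal C$ for all $k$. This is therefore the run of the original GATTA. Along it, $\nabla_uF(\bar u^k,h^k)=\epsilon$, and (13) gives $\ell_i(\bar u^k,h_i^k)\ge-\varrho\eta Tk\to\infty$. ∎

### D. Proof of Theorem 3

**Derivatives of the head map.** Let $o_i=\sum_j\alpha_{ij}\tilde h_j$, with $\alpha_{ij}=0$ outside the retained neighbors. Differentiating the softmax gives

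$$\mathrm do_i=\sum_j\alpha_{ij}\,\mathrm d\tilde h_j+\sum_j\alpha_{ij}(\tilde h_j-o_i)\,\mathrm ds_{ij}.\tag{14}$$

The differential $\mathrm ds_{ij}$ has absolute value at most $\zeta(\sqrt2R\|\mathrm d\beta_i\|+b\|\mathrm dh_i\|+b\|\mathrm dh_j\|)$. We have $\|\tilde h_j-o_i\|\le2R$. Since a variance is at most the second moment, also $\sum_j\alpha_{ij}\|\tilde h_j-o_i\|\le R$. Using $0<\sigma'\le1$, we obtain $\|\partial_{\beta_i}\Psi_i\|\le\sqrt2\,\theta\zeta R^2$ and

$$\|J_{ii}\|\le\theta a,\qquad\|J_{ij}\|\le\theta(1+2a)\alpha_{ij}\ \ (j\ne i),\qquad\sum_j\|J_{ij}\|\le\theta(1+2a).\tag{15}$$

This gives the stated $B$ and $q$. Since $\Omega\ge1$, we have $q\le\vartheta<1$.

The maps $\sigma$, $\pi_R$ and $\pi_b$ have bounded Lipschitz derivatives. The softmax, as a map from $\ell_\infty$ to $\ell_1$, has first and second derivatives bounded by absolute constants. This follows from $\mathrm d\alpha_j=\alpha_j(\mathrm ds_j-\sum_l\alpha_l\,\mathrm ds_l)$ and one further differentiation. The remaining nonlinear operations are the inner product in $s_{ij}$ and the sum $\sum_j\alpha_{ij}\tilde h_j$. Both are bilinear, of norm at most one, and evaluated on bounded sets. The chain rule gives a constant $\Lambda$ depending only on $\zeta,b,R$. Degree scaling does not increase these constants, because $\tau_i\le1$.

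In CE-GATTA, the map changes in at most $2|\mathcal E|$ rounds, each time by at most $2\theta R$ in $\|\cdot\|_\infty$. This gives the stated $V$.

**Part (i).** Set $\tau_i=1$ for the two unscaled methods. Let $Q=CC^\top$ and $B_0^2=\mu^2+2\theta^2\zeta^2R^4$. The blocks of $Q$ satisfy

$$\tau_i\mu^2I\preceq Q_i\preceq\tau_iB_0^2I .$$

Put $\tilde J=Q^{-1/2}JQ^{1/2}$. By (15), the block norms of $\tilde J$ are bounded entrywise by

$$\hat J=\frac{\theta B_0}{\mu}\big(aI+(1+2a)\alpha'\big),\qquad\alpha'_{ij}=\sqrt{\tau_j/\tau_i}\;\alpha_{ij}.$$

We claim that the symmetric part of $\alpha'$ has largest eigenvalue at most $\Omega$.

- Without scaling, $\alpha'$ has row sums one and column sums at most $d_{\max}$, so $\|\alpha'\|\le\sqrt{d_{\max}}$.
- Two scores at one agent differ by at most $2a$. Without pruning, this gives $\alpha_{ij}\le e^{2a}P_{ij}$, and hence the bound $e^{2a}\omega$ for GATTA.
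- With scaling, $\alpha'_{ij}\le e^{2a}/\sqrt{d_id_j}$ on edges, and the normalized adjacency matrix has norm one.

The last two cases use entrywise monotonicity of the spectral norm on nonnegative matrices. The claim and the Perron–Frobenius theorem now give

$$\langle x,(I-\tilde J)x\rangle\ge(1-\vartheta)|x|^2,\qquad\|\tilde J\|\le\|\hat J\|\le\|\hat J+\hat J^\top\|\le2\vartheta .$$

Thus $\|(I-\tilde J)^{-1}\|\le1/(1-\vartheta)$ and $\|I-\tilde J\|\le3$.

We have $M=Q^{1/2}(I-\tilde J)^{-1}Q^{1/2}$. Given $\gamma$, put $x=(I-\tilde J)^{-1}Q^{1/2}\gamma$. Then

$$\langle\gamma,M\gamma\rangle=\langle(I-\tilde J)x,x\rangle\ge(1-\vartheta)|x|^2\ge\frac{(1-\vartheta)\tau\mu^2}{9}|\gamma|^2 .$$

This proves the margin bound. Finally, $DH=Q^{1/2}(I-\tilde J)^{-1}Q^{-1/2}C$ and $\|Q^{-1/2}C\|=1$. Hence $\|DH\|\le B/(1-\vartheta)$, which gives $\nu$.

**Part (ii).** The margin at a point is negative if $x^\top M^{-1}x<0$ for some $x$, as one sees by taking $\gamma=M^{-1}x$. At the fixed point $z=0$, $h=0$, formula (14) gives $J=\theta P\otimes I$ and $Q=\mu^2I$. Thus $\|J\|_\infty=\theta<1$ and $M^{-1}=\mu^{-2}(I-\theta P)\otimes I$. Such an $x$ exists when $\theta\omega>1$.

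**Part (iii).** Choose a node $i$ with $d_i\ge2$, a neighbor $j$ of $i$, and a coordinate vector $\mathbf e$. Set $\beta=0$ and $h_j=(R/2)\mathbf e$, and let all other heads be zero. Choose $w$ so that $h=\Psi(z,h)$.

At this point the clipping maps and activations have identity derivatives, so again $J=\theta P\otimes I$. By (14), the nonzero part of $\partial_{\beta_l}\Psi_l$ is $\theta\zeta$ times the covariance matrix of the heads neighboring $l$. Hence $Q_j=\mu^2I$ and $Q_i\mathbf e=\Theta\mathbf e$, where

$$\Theta=\mu^2+\Big(\frac{\theta\zeta R^2(d_i-1)}{4d_i^2}\Big)^2>\Big(\frac{\theta\zeta R^2}{8d_i}\Big)^2\ge\Big(\frac{2\mu d_j}{\theta}\Big)^2 .$$

Let $s=2d_j/\theta$. Take $x_j=\mathbf e$, $x_i=s\mathbf e$, and all other blocks zero. Since $M^{-1}=Q^{-1}(I-J)$,

$$x^\top M^{-1}x=\frac{1-\theta s/d_j}{\mu^2}+\frac{s(s-\theta/d_i)}{\Theta}\le-\frac1{\mu^2}+\frac{s^2}{\Theta}<0 .$$

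Without clipping, the same calculation applies with $R$ as large as needed. ∎

## References

[1] Z. Tian, Z. Zhang, Z. Yang, R. Jin and H. Dai, "Distributed learning over networks with graph-attention-based personalization," *IEEE Trans. Signal Process.*, 2023; arXiv:2305.13041.

[2] L. Collins, H. Hassani, A. Mokhtari and S. Shakkottai, "Exploiting shared representations for personalized federated learning," *ICML*, 2021.

[3] K. Pillutla *et al.*, "Federated learning with partial model personalization," *ICML*, 2022.

[4] Y. Chen, L. Cao, K. Yuan and Z. Wen, "Sharper convergence guarantees for federated learning with partial model personalization," arXiv:2309.17409.

[5] X. Lian *et al.*, "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," *NeurIPS*, 2017.

[6] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

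[7] Y. Shi *et al.*, "Towards more suitable personalization in federated learning via decentralized partial model training," arXiv:2305.15157.

[8] Y. Liu *et al.*, "Decentralized directed collaboration for personalized federated learning," *CVPR*, 2024.

[9] Y. Zhou, K. Xue and E. Chen, "Differentially private decentralized nonconvex optimization over time-varying directed networks with partial communication," arXiv:2602.11544.

[10] Y. Takezawa, A. Koloskova and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154.

[11] P. Veličković *et al.*, "Graph attention networks," *ICLR*, 2018.

[12] S. Wu Fung, H. Heaton, Q. Li, D. McKenzie, S. Osher and W. Yin, "JFB: Jacobian-free backpropagation for implicit networks," *AAAI*, 2022.

[13] E. Gelphman, D. Verma, N. T. Yang, S. Osher and S. Wu Fung, "On the convergence of Jacobian-free backpropagation for optimal control problems with implicit Hamiltonians," arXiv:2602.00921.

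[14] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," *ICML*, 1995.

[15] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Autom. Control*, 1997.

[16] T. Chen, Y. Sun and W. Yin, "Closing the gap: Tighter analysis of alternating stochastic gradient methods for bilevel problems," *NeurIPS*, 2021.

[17] H. Kim, G. Papamakarios and A. Mnih, "The Lipschitz constant of self-attention," *ICML*, 2021.

[18] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.
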